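# KELLAR: Attribute-Efficient Learning of Approximate Conjunctive Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The authors of SORCAR asked whether Horn-ICE learning has a counterpart of Winnow, which learns a conjunction of $r$ out of $n$ predicates at cost $O(r\log n)$. We study this question for approximate invariants, which may violate a fixed fraction $\varepsilon\le 1/2$ of the constraints under an arbitrary unknown distribution. Let $L=\lfloor 1/\varepsilon\rfloor$, and suppose that an exact invariant with $r$ conjuncts exists. We give a polynomial-time learner, KELLAR, that finds an approximate conjunctive invariant from $O(r^{L-1}\log n)$ examples. A variant returns one with $O(r^L\log n)$ conjuncts. Assuming that planted cliques cannot be detected in time $N^{O(\log\log N)}$, both exponents are optimal whenever $1/\varepsilon$ is not an integer. The lower bounds cover all polynomial-time learners that output conjunctions or, like Winnow, threshold functions with nonnegative weights. Under this assumption, such learners attain Winnow's bound for $\varepsilon>1/3$ and not for $\varepsilon<1/3$, although $O(r\log n)$ examples always contain enough information.

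**Keywords:** Invariant synthesis · Horn-ICE learning · Attribute efficiency · Computational sample complexity

## 1 Introduction

Many verifiers obtain invariants by generating a large pool of candidate predicates and searching for an inductive conjunction of them. The pool is generated mechanically, and a proof often needs only a small part of it. One would like the cost of the search to depend mainly on that part.

**Learning Conjunctive Invariants.** In the ICE and Horn-ICE frameworks [9,12], the learner sees program configurations that the invariant must include, configurations that it must exclude, and implications between configurations. For $n$ predicates, HOUDINI [11] and its property-driven successor SORCAR [18] converge in $O(n)$ rounds.

Without implications, much more is possible. Littlestone's Winnow [16] learns a conjunction of $r$ predicates with $O(r\log n)$ mistakes. Neider, Saha, Garg, and Madhusudan [18] close their paper by asking for Horn-ICE learners with guarantees of this kind. They also propose using small invariants in specification mining.

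For exact invariants, a simple counter forces a linear number of rounds even when $r=1$ (Sect. 2.2). We therefore consider *approximate* invariants, which violate at most an $\varepsilon$ fraction of the constraints drawn from some distribution, for instance one induced by testing. Such an invariant is a likely specification and does not prove safety. In this setting $O(r\log n/\varepsilon)$ examples contain enough information, and the question is whether an efficient learner can extract it.

**KELLAR.** We answer this question with a new algorithm and matching conditional lower bounds (Table 1).

KELLAR keeps multiplicative weights on the predicates. An implication does not tell the learner whether to reject a premise or to accept the conclusion, so KELLAR moves in both directions, at rates that differ by a factor of about $r$. It then samples a conjunction at one of $L+1$ scales. Each constraint that the weights already account for is violated at essentially one scale at most. The guarantee holds for every set of predicates and any number of premises. To our knowledge, it is the first such guarantee for a polynomial-time Horn-ICE learner that is logarithmic in $n$.

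**Table 1.** Learning to a fixed error $\varepsilon\le1/2$, with $L=\lfloor1/\varepsilon\rfloor$, when an invariant with $r$ conjuncts exists. The last row assumes Hypothesis 1, nonnegative threshold hypotheses, and $1/\varepsilon\notin\mathbb N$. Its two bounds hold separately, for every $\eta>0$.

| Learner | Time | Examples | Predicates in the output |
|---|---|---|---|
| HOUDINI, SORCAR | Polynomial | $O(n)$ | Up to $n$ |
| Exhaustive search | $n^{O(r)}$ | $O(r\log n)$ | $r$ |
| KELLAR | Polynomial | $O(r^{L-1}\log n)$ | Up to $n$ |
| KELLAR-SMALL | Polynomial | $O(r^{L}\log n)$ | $O(r^L\log n)$ |
| Lower bound | Polynomial | $r^{L-1-\eta}$ | $r^{L-\eta}$ |

**Lower Bounds.** Under a planted clique hypothesis, the growth of the exponent is unavoidable for conjunctions and for Winnow's threshold hypotheses. Each time $\varepsilon$ drops below another of the values $1/3,1/4,1/5,\dots$, an efficient learner needs essentially another factor of $r$ in examples. In particular, no such learner has sample complexity polynomial in $r$, $1/\varepsilon$, and $\log n$. Implications thus create a superpolynomial gap between statistical and computational sample complexity for a class that has no such gap with labeled examples.

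We do not settle the question for arbitrary hypotheses. We show, however, that a polynomial bound there would give an attribute-efficient learner for decision lists, a problem posed by Blum in 1990 [5].

### Related Work

Winnow [16] and Haussler's greedy algorithm [14] learn short conjunctions from labeled examples. Sharma et al. [20] apply PAC learning from labeled configurations to invariants, and Uppar et al. [21] combine ICE learners with testing to infer contracts. Feldman et al. [10] prove that exact learning from counterexamples to induction can take far more queries than learning from labeled examples. Their bounds are information-theoretic, whereas ours concern a setting in which few examples carry enough information.

Finding the smallest conjunction that satisfies *every* constraint of a sample is closely related to Minimum Monotone Satisfying Assignment, whose approximability is studied in [6–8,13]. Those results do not give a trade-off between size and error. Servedio [19] showed that attribute efficiency can be computationally infeasible for classes constructed from cryptographic primitives. Berthet and Rigollet [4] derived sample lower bounds from planted clique.

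We borrow several ideas. Our potential argument extends Littlestone's. Rounding multiplicative weights to a small set is familiar from online set cover [1], and choosing one of several scales resembles Baker's shifting technique [2]. The graph in Sect. 4.1 is the randomized graph product [3], applied to planted clique as by Manurangsi, Rubinstein, and Schramm [17]. Charikar, Naamad, and Wirth [6] earlier used the sparsity of small subgraphs of random graphs to force large solutions of monotone constraints.

## 2 Background

### 2.1 Horn-ICE Constraints

Fix a set $\mathcal P$ of $n\ge2$ predicates. For a configuration $x$, let $V(x)\subseteq\mathcal P$ be the set of predicates that are false at $x$. The learner sees $x$ only through $V(x)$. We identify a set $X\subseteq\mathcal P$ with its conjunction, which accepts $x$ if and only if $X\cap V(x)=\emptyset$.

A *constraint* has the form
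$$x_1\wedge\dots\wedge x_t\to y\qquad\text{or}\qquad x_1\wedge\dots\wedge x_t\to\mathit{false}.$$
A hypothesis *violates* it if it accepts all premises and, in the first form, rejects $y$. Constraints of the second form are *negative*. Constraints of the first form with $t=0$ are *positive*.

With each constraint we associate the disjoint sets
$$A=V(x_1)\cup\dots\cup V(x_t),\qquad B=V(y)\setminus A,$$
where $B=\emptyset$ for a negative constraint. A conjunction $X$ violates a negative constraint exactly when it misses $A$. It violates any other constraint exactly when it misses $A$ and meets $B$.

The initial states, transitions, procedure calls, and assertions of a program define a set of constraints. An invariant is a hypothesis that violates none of them.

### 2.2 Approximate Invariants

To see why some relaxation is needed, take configurations $0,\dots,n$ and predicates $x<i$ for $1\le i\le n$. The $i$-th program starts at $0$, fails at $n$, and may increment $x$ unless $x+1=i$. It has the invariant $x<i$. Any conjecture that accepts $0$ and rejects $n$ violates some implication $j-1\to j$, and this counterexample excludes only the $j$-th program. Hence a teacher can prolong exact learning for $n-1$ rounds.

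Let $\mathcal D$ be a distribution over constraints. It is *$r$-realizable* if some conjunction of at most $r$ predicates satisfies every constraint in its support. The *error* of a hypothesis is the probability that it violates a constraint drawn from $\mathcal D$.

A *learner with error $\varepsilon$* receives $n$, an integer $1\le r\le n$, and independent examples from an $r$-realizable $\mathcal D$. With probability at least $3/4$, it must output a hypothesis of error at most $\varepsilon$. A union bound over conjunctions gives the first two rows of Table 1.

For a vector $h\in\mathbb R_{\ge0}^{\mathcal P}$, write $h(Y)=\sum_{p\in Y}h_p$. The *threshold hypothesis* $h$ accepts $x$ if and only if $h(V(x))<1$. Its *size* is the number of nonzero weights. Winnow produces such hypotheses, and conjunctions are the special case $h\in\{0,1\}^{\mathcal P}$.

## 3 The KELLAR Horn-ICE Learning Algorithm

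Algorithm 1 has two parameters besides $r$: an integer $L\ge2$ and a rational $\gamma\in(0,1)$. Define
$$\lambda_j=\lceil\ln(L/\gamma)\rceil\,(2r+1)^{j-1}\quad(1\le j\le L-1),\qquad \tau=\frac{\gamma}{\lambda_1+\dots+\lambda_{L-1}}.$$

**Algorithm 1.** The KELLAR learner

```
static w_p ← 1/n for every predicate p

Procedure Update(constraint with sets A, B):
    a ← w(A);  b ← w(B)
    if a ≥ 1 then return
    if the constraint is negative then
        double the weights in A                      // promotion
    else if a = 0 and b > τ then
        set the weights in B to 0                    // elimination
    else if a > 0 and b > 2r(a + τ) then
        double the weights in A                      // transfer
        multiply the weights in B by 1 − 1/(2r)

Function Conjecture():
    choose a scale j uniformly from {0, …, L}
    if j = 0 then return the empty conjunction
    if j = L then return {p : w_p > 0}
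    return a set containing each p independently
        with probability 1 − exp(−λ_j w_p)
```

We call a constraint *settled* if `Update` performs none of its three operations on it, and *unsettled* otherwise. For fixed $L$ and $\gamma$, both routines take polynomial time. We ignore the negligible effect of rounding the sampling probabilities to polynomially many bits.

### 3.1 The Iterative KELLAR Algorithm

We first show that a random conjecture is unlikely to violate a settled constraint.

**Lemma 1.** *Fix the weights and a settled constraint. Let $e_j$ be the probability that the conjunction at scale $j$ violates it. Then $e_0+\dots+e_L\le1+\gamma$.*

*Proof.* For $1\le j<L$, the conjunction at scale $j$ misses a set $Y$ with probability $e^{-\lambda_jw(Y)}$.

Suppose first that $a\ge1$. Then $e_0\le1$, $e_L=0$, and $e_j\le e^{-\lambda_1}\le\gamma/L$ for $1\le j<L$. The bound follows. In the two remaining cases the constraint is not negative, so $e_0=0$.

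If $a=0$, then $b\le\tau$. Hence $e_j\le\lambda_j\tau$ for $1\le j<L$, and these terms sum to at most $\gamma$. Also $e_L\le1$.

If $0<a<1$, then $b\le2r(a+\tau)$. Since $A$ and $B$ are disjoint, for $1\le j\le L-2$ we have
$$e_j=e^{-\lambda_ja}-e^{-\lambda_j(a+b)}
\le e^{-\lambda_ja}-e^{-\lambda_{j+1}(a+\tau)}
\le e^{-\lambda_ja}-e^{-\lambda_{j+1}a}+\lambda_{j+1}\tau .$$
Moreover, $e_{L-1}\le e^{-\lambda_{L-1}a}$ and $e_L=0$. The sum telescopes to at most $e^{-\lambda_1a}+\gamma$. ∎

It remains to bound the number of unsettled constraints. Put
$$W=1+r\log_2(2n),\qquad U=W(1+1/\tau).$$
Then $U=O\big(\gamma^{-1}\log(L/\gamma)\,(2r+1)^{L-1}\log n\big)$.

**Theorem 1 (Iterative KELLAR algorithm).** *Suppose that all constraints passed to* `Update` *are satisfied by one conjunction $S$ of at most $r$ predicates. However they are chosen, at most $U$ of them are unsettled on arrival, and the total weight never exceeds $W$. At any time,* `Conjecture` *violates each settled constraint with probability at most $(1+\gamma)/(L+1)$.*

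*Proof (of Theorem 1).* The last claim is Lemma 1. For the others, consider $\Pi=\prod_{p\in S}w_p$, which is initially $n^{-|S|}$. We show by induction that $\Pi$ never decreases, and in particular stays positive.

- In a promotion, $S$ meets $A$, so $\Pi$ at least doubles.
- In an elimination, $w(A)=0$ and $\Pi>0$, so $S$ misses $A$. As $S$ satisfies the constraint, it also misses $B$. Thus $\Pi$ is unchanged.
- In a transfer, $\Pi$ can lose a factor only if $S$ meets $B$. In that case $S$ also meets $A$, so $\Pi$ is multiplied by at least $2(1-1/(2r))^r\ge1$.

A weight is doubled only when it is below $1$, so $\Pi\le2^{|S|}$ throughout. Consequently, there are at most $r\log_2(2n)$ promotions.

The total weight starts at $1$, and a promotion adds less than $1$ to it. An elimination removes $b>\tau$, and a transfer removes $b/(2r)-a>\tau$. Hence the total weight is at most $W$. Since it stays nonnegative, there are at most $W/\tau$ eliminations and transfers together. ∎

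Theorem 1 gives a round bound against a worst-case teacher. Whether a program has an unsettled constraint is a solver query over one copy of its verification conditions, with linear inequalities in the truth values of the predicates. After at most $U$ counterexamples to this query, *every* constraint of the program is satisfied by the random conjecture with probability at least $1-(1+\gamma)/(L+1)$.

### 3.2 Learning from Random Examples

Only scale $L$ can produce a conjunction of large expected size. The variant KELLAR-SMALL therefore runs Algorithm 1 with parameter $L+1$, but chooses its scale uniformly from $\{0,\dots,L\}$. By Lemma 1, it still violates a settled constraint with probability at most $(1+\gamma)/(L+1)$. Its conjectures have expected size at most $\lambda_LW$.

**Theorem 2 (Upper bounds).** *Fix $\varepsilon\in(0,1/2]$ and let $L=\lfloor1/\varepsilon\rfloor$. There are polynomial-time learners with error $\varepsilon$ that output conjunctions and*

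1. *use $O(r^{L-1}\log n)$ examples, or*
2. *use $O(r^L\log n)$ examples and output $O(r^L\log n)$ conjuncts.*

*The implied constants depend only on $\varepsilon$.*

*Proof (of Theorem 2).* Let $\Delta=\varepsilon-1/(L+1)>0$, fix a rational $0<\gamma\le\Delta/4$, and let $m=\lceil4U/\Delta\rceil$. One *run* chooses $t$ uniformly from $\{1,\dots,m\}$, processes $t-1$ examples, and calls `Conjecture`.

Let $u_t$ be the probability that the $t$-th example of a random sequence is unsettled on arrival. Theorem 1 gives $\sum_tu_t\le U$. The expected error of a run is therefore at most
$$\frac Um+\frac{1+\gamma}{L+1}\le\varepsilon-\frac\Delta2 .$$
By Markov's inequality, the error is at most $\varepsilon-\Delta/4$ with probability at least $\Delta/4$.

For the second claim, use KELLAR-SMALL with its own value of $U$, and discard any result with more than $8\lambda_LW/\Delta$ conjuncts. This happens with probability at most $\Delta/8$.

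In both cases, with probability at least $7/8$, one of $\lceil(8/\Delta)\ln8\rceil$ independent runs yields a retained conjunction of error at most $\varepsilon-\Delta/4$. By Hoeffding's inequality, a constant number of fresh examples estimates all the errors to within $\Delta/8$ with probability at least $7/8$. We return the retained conjunction with the smallest estimate. ∎

## 4 Lower Bounds

We use the following assumption. It is weaker than the Strongish Planted Clique Hypothesis of [17], which makes the same assertion for time $N^{o(\log N)}$.

**Hypothesis 1.** *There is a constant $\delta\in(0,1/2)$ for which no randomized algorithm running in time $N^{O(\log\log N)}$ does both of the following for all large $N$: it accepts $G(N,1/2)$ with probability at most $1/3$, and it accepts $G(N,1/2)$ with a randomly planted clique of size $\lceil N^\delta\rceil$ with probability at least $2/3$.*

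**Theorem 3 (Lower bounds).** *Assume Hypothesis 1. Fix integers $L\ge2$ and $C\ge1$, and reals $0<\varepsilon<1/L$ and $0<\eta<1$. No polynomial-time learner with error $\varepsilon$ that outputs threshold hypotheses satisfies either of the following for all $n$ and $r$:*

1. *it uses $O(r^{L-1-\eta}\log^Cn)$ examples;*
2. *its output has size $O(r^{L-\eta}\log^Cn)$.*

*This holds even if every constraint has at most one premise.*

In the reduction, the predicates are the small cliques of a graph. Those inside a planted clique overlap heavily, so if one of them touches a vertex, then many do. The planted conjunction therefore still meets the cliques at that vertex after most of them have been discarded at random. Without a planted clique, no hypothesis of small total weight has this redundancy. Each of several types of constraints then excludes a range of total weights spanning a factor of almost $r$.

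Throughout this section, $N\to\infty$, and *with high probability* means with probability $1-o(1)$. We set
$$d=\lceil(4L+1)/\eta\rceil,\qquad \nu=\lceil\log_2N\rceil,\qquad \ell=\lceil\log_2\nu\rceil,\qquad k=\nu^{2d+C}.$$
Thus $d\ge9$ is a constant, and $k$ is polylogarithmic in $N$.

### 4.1 A Graph with Sparse Small Subgraphs

Let $G$ be the input graph, let $\kappa=\lceil N^\delta\rceil$, and let $M=\lceil2k(N/\kappa)^\ell\rceil$. For large $N$ we have $M\le3kN^{(1-\delta)\ell}\le N^\ell$.

Draw $M$ independent uniform $\ell$-tuples of vertices of $G$. Define a graph $\Gamma$ on $\{1,\dots,M\}$ by joining two indices if the entries of their two tuples together form a clique of $G$.

**Lemma 2.** *With high probability, the following hold.*

1. *If $G$ has a planted clique, then $\Gamma$ contains a $k$-clique.*
2. *If $G\sim G(N,1/2)$, then every set of $v\le k^{dL}$ vertices of $\Gamma$ contains at most $v\sqrt k$ cliques of size $d$.*

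*Proof.* The number of tuples inside the planted clique is binomial with mean at least $2k$. This gives the first claim.

For the second, put $g=\lfloor\delta\ell/2\rfloor$ and $v^*=k^{dL}$. The probability that some $v\le v^*$ tuples have fewer than $gv$ distinct entries is at most
$$\sum_{v=1}^{v^*}M^vN^{gv}(gv/N)^{\ell v}\le\sum_{v\ge1}\Big(3k\,(gv^*N^{-\delta/2})^\ell\Big)^v=o(1).$$
Fix tuples for which this does not happen. They are independent of $G$.

Consider a set of $v\le v^*$ indices. By Hall's theorem, we can assign to each index $g$ entries of its tuple so that the assigned sets are pairwise disjoint. If two indices are adjacent in $\Gamma$, then all $g^2$ pairs between their assigned sets are edges of $G$. The latter events have probability $2^{-g^2}$ and are independent for different pairs of indices.

Since $M\le2^{\ell\nu}$, the probability that some such set spans at least $\nu v$ edges is at most
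$$\sum_{v=1}^{v^*}M^v\,v^{2\nu v}\,2^{-g^2\nu v}\le\sum_{v\ge1}\big(2^\ell(v^*)^2\,2^{-g^2}\big)^{\nu v}=o(1).$$
Here we used $g^2=\Theta(\ell^2)$ and $\log v^*=O(\ell)$.

Thus, with high probability, every nonempty set of at most $v^*$ vertices has a vertex with fewer than $2\nu$ neighbors in the set. Removing such vertices one at a time shows that $v\le v^*$ vertices contain at most $v(2\nu)^{d-1}\le v\sqrt k$ cliques of size $d$. ∎

### 4.2 The Constraints

Let $\mathcal P$ consist of all $d$-element sets of vertices of $\Gamma$, and let $Q\subseteq\mathcal P$ be the set of $d$-cliques. Then $n=\binom Md=N^{O(\log\log N)}$ and $\log^Cn=o(k)$. We set
$$r=k^d,\qquad\theta=k^{-(d-2)},\qquad\sigma=k^{d-4},\qquad\beta_j=k/\sigma^j\quad(j\ge1).$$

We describe a configuration by its set of false predicates, which will always lie in $Q$. Once and for all, choose a hidden set $R\subseteq Q$ that contains each clique independently with probability $1/2$. For each example, choose a fresh set $T\subseteq Q$ that contains each clique independently with probability $\theta$. There are three kinds of examples.

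- **Type $0$** is the negative constraint $x\to\mathit{false}$ with $V(x)=T$.
- **Type $j$**, for $1\le j\le L-1$, is an implication $x\to y$. Choose a set $Y$ that contains each vertex of $\Gamma$ independently with probability $\beta_j$. Let $V(y)$ be the set of cliques in $Q$ that meet $Y$, and let $V(x)=V(y)\cap T$.
- **Type $+$** is a positive example $y$, where $V(y)$ contains each member of $R$ independently with probability $\beta_{L-1}$.

Let $\mathcal D_1$ be the uniform mixture of the types $0,\dots,L-2$ and $+$. Let $\mathcal D_2$ be the uniform mixture of the types $0,\dots,L-1$. Each mixture has $L$ components and can be sampled in time polynomial in $n$.

**Lemma 3.** *If $\Gamma$ contains a $k$-clique, then with high probability over $R$, both mixtures are within total variation distance $e^{-\Omega(k)}$ of $r$-realizable distributions.*

*Proof.* Let $Z$ be a $k$-clique, and let $S$ consist of the $d$-subsets of $Z$ that are not in $R$. Then $|S|\le r$, and $S$ satisfies every example of type $+$.

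Call $T$ *good* if every vertex of $Z$ lies in some member of $S\cap T$. Suppose that $T$ is good. Then $S$ meets $T$, so it satisfies the example of type $0$. In an example of type $j\ge1$, if $S$ meets $V(y)$, then $Y$ contains a vertex $u\in Z$. A member of $S\cap T$ that contains $u$ lies in $V(x)$, so $S$ satisfies the implication.

Over the choice of $R$ and $T$, the probability that $T$ is not good is at most
$$k\,(1-\theta/2)^{\binom{k-1}{d-1}}=e^{-\Omega(k)}.$$
By Markov's inequality, with high probability over $R$, the conditional probability is also $e^{-\Omega(k)}$. Conditioning on good $T$ gives the required distributions. ∎

We now turn to graphs without a planted clique. Capping the weights of a threshold hypothesis at $1$ does not change what it accepts, and weights outside $Q$ play no role. We may therefore assume that $h\in[0,1]^Q$.

We use the following consequence of Chebyshev's inequality several times: if a sum of independent $[0,1]$-valued variables has mean $\mu\to\infty$, then it is at least $3\mu/4$ with high probability.

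**Lemma 4.** *Suppose that $\Gamma$ satisfies the conclusion of Lemma 2(2). Let $h\in[0,1]^Q$ have total weight $H=h(Q)$.*

1. *If $H\le\sigma$, then $h$ violates an example of type $0$ with high probability.*
2. *If $\sigma^j<H\le\sigma^{j+1}$ with $1\le j\le L-1$, then $h$ violates an example of type $j$ with high probability.*

*Both estimates are uniform in $h$.*

*Proof.* In the first case, $\mathbb E[h(T)]=\theta H\le k^{-2}$. By Markov's inequality, $h$ accepts the negative configuration with probability at least $1-k^{-2}$.

In the second case, a clique belongs to $V(x)$ with probability at most $d\beta_j\theta$. Hence
$$\mathbb E[h(V(x))]\le d\beta_j\theta\sigma^{j+1}=d/k,$$
and $h$ accepts the premise with high probability.

It remains to show that $h$ rejects the conclusion. For a vertex $u$, let $H_u$ be the total weight of the cliques containing $u$, and put
$$\Psi=\sum_u\min(1,H_u).$$
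Call $u$ *heavy* if $H_u\ge1$. There are at most $\Psi\le dH\le k^{dL}$ heavy vertices. By Lemma 2(2), the cliques consisting only of heavy vertices have total weight at most $\Psi\sqrt k$. Every other clique contains a vertex that is not heavy, so those cliques have total weight at most $\Psi$. Thus $H\le(\sqrt k+1)\Psi$, and
$$\beta_j\Psi\ge\frac{k}{\sqrt k+1}\to\infty .$$

The sum $\sum_{u\in Y}\min(1,H_u)$ has mean $\beta_j\Psi$, so it is at least $d$ with high probability. Each clique has $d$ vertices, so in that event
$$h(V(y))\ge\frac1d\sum_{u\in Y}H_u\ge1 .$$
Hence $h$ rejects $y$. ∎

### 4.3 The Reduction

*Proof (of Theorem 3).* Suppose that a learner satisfies condition $i\in\{1,2\}$ of the theorem. Given $G$, construct $\Gamma$ and $R$, and run the learner on examples from $\mathcal D_i$. Reject if it exceeds its promised bounds or fails to output a threshold hypothesis. Otherwise, estimate the error of its output $h$ on $\nu$ fresh examples, and accept if the estimate is below $(\varepsilon+1/L)/2$. The estimate is within $o(1)$ of the true error with high probability. The whole procedure takes time $N^{O(\log\log N)}$.

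*Planted graphs.* By Lemmas 2 and 3, with high probability $\mathcal D_i$ is $e^{-\Omega(k)}$-close to an $r$-realizable distribution. The learner draws at most $n^{O(1)}=e^{o(k)}$ examples, so its runs on the two distributions differ by $o(1)$ in total variation. Hence $h$ has error at most $\varepsilon+o(1)$ on $\mathcal D_i$ with probability at least $3/4-o(1)$. We accept with probability at least $3/4-o(1)$.

*Random graphs.* We may assume the conclusion of Lemma 2(2). It suffices to show that, with high probability, an output that was not already rejected has error at least $(1-o(1))/L$.

For $i=2$, the size of $h$, and hence its total weight $H$, is at most
$$k^{d(L-\eta)+1}\le k^{(d-4)L}=\sigma^L .$$
By Lemma 4, $h$ violates almost all examples of one of the $L$ types in $\mathcal D_2$.

For $i=1$, the same argument applies if $H\le\sigma^{L-1}$. To handle heavier hypotheses, write $\beta=\beta_{L-1}$. The number $m$ of examples satisfies
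$$m\beta\le k^{d(L-1-\eta)+1}\cdot k^{1-(d-4)(L-1)}=k^{4L-2-d\eta}\le\tfrac12 .$$

Condition on $\Gamma$, the learner's random choices, and its examples. This fixes $h$. Only the $m'\le m$ positive examples depend on $R$, and they treat different cliques independently. The events $p\in R$ therefore remain independent after conditioning. A clique that occurred in a positive example certainly belongs to $R$. Any other clique belongs to $R$ with probability
$$\frac{(1-\beta)^{m'}}{1+(1-\beta)^{m'}}\ge\frac13 .$$

Consequently, if $H>\sigma^{L-1}$, then $h(R)\ge H/4$ with high probability. For such $R$, the weight $h(V(y))$ of a fresh positive example has mean $\beta h(R)\ge k/4$. So $h$ rejects almost all positive examples, and these have mass $1/L$.

In both cases we accept $G(N,1/2)$ with probability $o(1)$, contradicting Hypothesis 1. ∎

Since $L$ is arbitrary, Theorem 3 excludes every fixed polynomial bound.

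**Corollary 1.** *Under Hypothesis 1, no learner that outputs threshold hypotheses and runs in time polynomial in $n$ and $1/\varepsilon$ has sample complexity polynomial in $r$, $1/\varepsilon$, and $\log n$.*

### 4.4 Arbitrary Hypotheses

A learner with a richer hypothesis language might evade Theorem 3. Reaching polynomial sample complexity in this way would settle Blum's problem on decision lists [5], which to our knowledge is still open. For lists of length $s$ over $v$ variables, Klivans and Servedio [15] use $2^{\tilde O(s^{1/3})}\log v$ examples and time $v^{\tilde O(s^{1/3})}$.

**Theorem 4 (Decision lists).** *Suppose that some learner with arbitrary polynomial-time evaluable hypotheses runs in time $\mathrm{poly}(n,1/\varepsilon)$ and uses $\mathrm{poly}(r,1/\varepsilon,\log n)$ examples on constraints with at most one premise. Then decision lists of length $s$ over $v$ variables are PAC-learnable in polynomial time from $\mathrm{poly}(s,1/\varepsilon,\log v)$ examples.*

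*Proof (of Theorem 4).* Write the list as $(u_1,b_1),\dots,(u_s,b_s)$, where $b_i\in\{0,1\}$, each $u_i$ is a literal or the constant *true*, and $u_s$ is *true*. On input $z$, it returns $b_i$ for the first $i$ such that $u_i$ holds at $z$. Put $t_i=2(s-i)+b_i$. These numbers strictly decrease with $i$, so the label of $z$ is the parity of
$$f(z)=\max\{t_i: u_i\text{ holds at }z\}.$$

Take configurations $(z,j)$ with $0\le j\le2s$. For each literal or constant $u$ and each $0\le t<2s$, take a predicate $p_{u,t}$ that is false at $(z,j)$ exactly when $u$ holds at $z$ and $t\ge j$. There are $O(sv)$ predicates. The conjunction of the $s$ predicates $p_{u_i,t_i}$ rejects $(z,j)$ exactly when $j\le f(z)$.

Given a labeled example $(z,b)$, output one of the following $s+2$ constraints uniformly at random:

- the positive example $(z,2s)$;
- the negative example $(z,0)$;
- the implication $(z,j+1)\to(z,j)$, for each $0\le j<2s$ with $j\not\equiv b\pmod2$.

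The conjunction above satisfies all of them, so the resulting distribution is $s$-realizable. Learn a hypothesis with error $\varepsilon/(s+2)$. With probability at least $1-\varepsilon$ over $z$, it satisfies all $s+2$ constraints for $z$. In that case there is a largest $j$ for which it rejects $(z,j)$, and this $j$ satisfies $j<2s$ and $j\equiv b\pmod2$. We predict the parity of $j$. ∎

## 5 Conclusion

KELLAR learns approximate conjunctive invariants from Horn-ICE examples in polynomial time, with only logarithmic dependence on the number of predicates in its sample complexity. Under Hypothesis 1, and among learners that output conjunctions or nonnegative thresholds, we have determined the optimal exponent of $r$ for every fixed $\varepsilon<1/2$ with $1/\varepsilon\notin\mathbb N$. It is $\lfloor1/\varepsilon\rfloor-1$ for the number of examples and $\lfloor1/\varepsilon\rfloor$ for the size of the output.

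Three questions remain. When $1/\varepsilon$ is an integer, our upper and lower bounds differ by a factor of about $r$. For unrestricted hypotheses, a polynomial bound would also resolve the decision list problem. Finally, we have not implemented KELLAR, and it would be useful to know how many scales are needed on the predicate sets that arise in practice.

## References

1. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM J. Comput. **39**(2) (2009)
2. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**(1) (1994)
3. Berman, P., Schnitger, G.: On the complexity of approximating the independent set problem. Inf. Comput. **96**(1) (1992)
4. Berthet, Q., Rigollet, P.: Complexity theoretic lower bounds for sparse principal component detection. In: COLT (2013)
5. Blum, A.: Learning Boolean functions in an infinite attribute space. In: STOC (1990)
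6. Charikar, M., Naamad, Y., Wirth, A.: On approximating target set selection. In: APPROX (2016)
7. Chlamtáč, E., Makarychev, Y., Vakilian, A.: Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213 (2023)
8. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Inf. Process. Lett. **89**(5) (2004)
9. Ezudheen, P., Neider, D., D'Souza, D., Garg, P., Madhusudan, P.: Horn-ICE learning for synthesizing invariants and contracts. PACMPL **2**(OOPSLA) (2018)
10. Feldman, Y.M.Y., Immerman, N., Sagiv, M., Shoham, S.: Complexity and information in invariant inference. PACMPL **4**(POPL) (2020)
11. Flanagan, C., Leino, K.R.M.: Houdini, an annotation assistant for ESC/Java. In: FME (2001)
12. Garg, P., Löding, C., Madhusudan, P., Neider, D.: ICE: a robust framework for learning invariants. In: CAV (2014)
13. Guruswami, V., Lin, B., Ren, X., Zheng, X.: On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852 (2026)
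14. Haussler, D.: Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. Artif. Intell. **36**(2) (1988)
15. Klivans, A.R., Servedio, R.A.: Toward attribute efficient learning of decision lists and parities. J. Mach. Learn. Res. **7** (2006)
16. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**(4) (1988)
17. Manurangsi, P., Rubinstein, A., Schramm, T.: The strongish planted clique hypothesis and its consequences. In: ITCS (2021)
18. Neider, D., Saha, S., Garg, P., Madhusudan, P.: Sorcar: property-driven algorithms for learning conjunctive invariants. In: SAS, LNCS 11822, pp. 323–346 (2019)
19. Servedio, R.A.: Computational sample complexity and attribute-efficient learning. J. Comput. Syst. Sci. **60**(1) (2000)
20. Sharma, R., Gupta, S., Hariharan, B., Aiken, A., Nori, A.V.: Verification as learning geometric concepts. In: SAS (2013)
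21. Uppar, A., Muhammad, O., Prabhu, S., D'Souza, D., Madhusudan, P., Murali, A.: Verification modulo tested library contracts. arXiv:2604.15533 (2026)
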